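# QUICKEST CHANGE DETECTION IN MARKOV MODELS WITHOUT A MIXING BOUND: SHARP THRESHOLDS ON THE NUMBER OF REFERENCE SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-driven tests for a change in a Markov kernel compare the monitored sequence with a reference sequence, but their false alarm guarantees require a known bound on the mixing rate. We study what is possible without one. Suppose that $N-1$ references are observed concurrently with the monitored sequence. The probability of an alarm by time $\psi$ must be at most $\alpha<1$ whenever the $N$ sequences are exchangeable, whatever their temporal dependence. Consider kernels on a compact continuous state space with densities bounded above and below, and changes after an initial period polylogarithmic in $\psi$. We prove that the optimal Pollak delay is $\Theta(\psi)$ if $\alpha N<1$, and is asymptotic to $\max\{1,3-\alpha N\}\log\psi/D$ otherwise, where $D$ is the Kullback–Leibler rate. The optimal tests know neither kernel. The thresholds $\alpha N=1$ and $\alpha N=2$ persist if false alarms need only be controlled for independent uniformly ergodic chains. When $\alpha N\ge2$, no initial period is needed, and the delay is $O(\log\psi)$ for all uniformly ergodic Markov or hidden Markov models on a compact observation space whose stationary observation laws differ.

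***Index Terms***— Sequential Change Detection, Unknown Mixing Rate, Exchangeability, Hidden Markov Model, Asymptotic Optimality.

## 1. INTRODUCTION

A system is observed one sample at a time, and at an unknown moment the law of its output changes. Quickest change detection asks for an alarm soon after that moment and rarely before it. Delay is usually measured by Lorden's criterion [1], which takes the worst pre-change history, or by Pollak's [2], which averages over histories without an alarm. For a broad class of dependent processes with known laws, Lai [3] showed that an average run length (ARL) of $\psi$ costs a delay of $(1+o(1))\log\psi/D$, where $D$ is the Kullback–Leibler (KL) rate.

Chen, Tang and Gupta [4] and Zhang, Sun, Herrera and Zou [5] considered Markov chains on a general state space with both kernels unknown. Their tests use the maximum mean discrepancy from a reference sequence. The test in [5], extended to hidden Markov models in [6], has delay $O(\log\psi)$. However, its offset and threshold are computed from the ergodicity constants of the unknown pre-change kernel. A user who cannot bound these constants has no false alarm guarantee. The analysis also matches Lai's bound only in order.

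Sharper results use more structure. Gulaguli, Singh and Bansal [7] apply universal codes to Markov sources on a finite alphabet. Saha and Ramdas [8] obtain first-order optimal detectors for independent samples with both laws unknown, and also construct detectors for two-state chains. Bhattacharyya and Ramdas [9] attain the KL constant with distribution-free false alarm control, again for independent samples. None of these false alarm guarantees covers arbitrary temporal dependence.

In this paper, we keep the observation model of [5], in which reference samples arrive together with the monitored ones, and allow $N-1$ references. We require the probability of an alarm by time $\psi$ to be at most $\alpha$ whenever the $N$ sequences are exchangeable. No mixing, stationarity or Markov property enters this requirement. For kernels on a compact continuous space with densities bounded above and below, there are three regimes under Pollak's criterion.

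- If $N<1/\alpha$, every test has delay linear in $\psi$.
- If $1/\alpha\le N<2/\alpha$, the optimal delay for changes after a polylogarithmic initial period is asymptotically $3-\alpha N$ times Lai's bound.
- If $N\ge2/\alpha$, a test that knows neither kernel attains Lai's bound over all change-points.

The last test also has logarithmic delay for all uniformly ergodic hidden Markov models with distinct stationary observation laws. We then return to one reference and an ARL constraint, as in [5], but impose the constraint for two independent copies of an arbitrary process. For the kernels above, Lai's bound remains attainable under Pollak's criterion, whereas the optimal Lorden delay is $\Theta(\psi)$.

Calibration by symmetry is the principle of Monte Carlo tests and conformal prediction [10, 11]. The difficulty here is that the future of the references is unavailable when a decision is due. Our lower bounds combine Lai's change of measure with a construction that sets two traps for the test, each of probability $1/N$. A resampling device, of the kind used in [12], transfers the bounds for independent sequences to Markov chains.

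## 2. PROBLEM FORMULATION

We observe $N\ge2$ sequences $X^0,\dots,X^{N-1}$ in a compact metric space $\mathcal X$. Sequence $0$ is monitored and the others are references. Let $\mathcal F_t$ be generated by all samples up to time $t$ and by independent random seeds drawn up to that time. A test is an $(\mathcal F_t)$-stopping time.

Delay is evaluated under the following model. The sequences are independent and $X^i_t=\varphi(Z^i_t)$, where $\varphi$ is measurable and the $Z^i$ are Markov chains with a common initial state. All transitions use a kernel $P$, except that $Z^0_t$ is drawn using $Q$ for $t\ge\tau$. The *Markov model* is the case $\varphi=\mathrm{id}$. A hidden Markov model is obtained by letting $Z$ consist of the hidden state and the observation. Write $\mathbb P_\tau$ for this law and $\mathbb P_\infty$ for the law without a change. The Pollak and Lorden delays are

$$
\begin{aligned}
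\mathrm{CADD}_a(T)&=\sup_{\tau>a}\mathbb E_\tau[T-\tau\mid T\ge\tau],\\
\mathrm{WADD}(T)&=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].
\end{aligned}
$$

The first supremum is over $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$. We put $\mathrm{CADD}=\mathrm{CADD}_0$.

False alarms are controlled over one of three classes $\mathcal M\subset\mathcal I\subset\mathcal E$ of joint laws:

- $\mathcal M$: independent copies of any uniformly ergodic Markov chain on $\mathcal X$;
- $\mathcal I$: independent copies of any process on $\mathcal X$;
- $\mathcal E$: all laws invariant under permutations of the $N$ sequences.

A test is *$\alpha$-valid* on a class if

$$\mathbb P(T\le\psi)\le\alpha\quad\text{for every }\mathbb P\text{ in the class}.\tag{1}$$

This implies an ARL of at least $(1-\alpha)\psi$. Limits are taken as the integer $\psi$ tends to infinity, with $N,\alpha,P,Q$ fixed.

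**Assumption 1.** *For some $R<\infty$ and $\lambda<1$, $\|P^t(z,\cdot)-\pi_P\|_{\rm TV}\le R\lambda^t$ for all $z,t$, where $\pi_P$ is invariant. The same holds for $Q$. The stationary laws of the observed process under $P$ and $Q$ differ.*

The tests do not know $R$ or $\lambda$. The next two assumptions are used only where stated.

**Assumption 2.** *There are $g\ge1$ and $C_0<\infty$ with $P^g(z,\cdot)\le C_0\pi_P$ for all $z$.*

This holds, for example, for an irreducible aperiodic finite hidden chain with arbitrary emissions. The lower bounds use a form of Lai's condition [3].

**Assumption 3.** *The law of $X^0_1,\dots,X^0_{u+n-1}$ under $\mathbb P_u$ has a density $\Gamma_{u,n}$ with respect to its law under $\mathbb P_\infty$. For some $D\in(0,\infty)$ and every $\varepsilon>0$,*

$$\lim_{n\to\infty}\sup_u\operatorname{ess\,sup}\mathbb P_u\big(\log\Gamma_{u,n}>n(D+\varepsilon)\mid\mathcal F_{u-1}\big)=0 .$$

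### 2.1. Preliminaries: Window Sums and the Information Rate

A function $f:\mathcal X^r\to\mathbb R$ is said to have *range* $r$. Let $\|f\|$ be its supremum norm, and let $Pf$ and $Qf$ be its stationary means. Its sum over a window of sequence $i$ is

$$f^i(a,b]=\sum_{s=a+1}^{b-r+1}f(X^i_s,\dots,X^i_{s+r-1}).$$

We drop $i$ when only one sequence is involved. The first lemma is a standard Hoeffding bound; compare [13].

**Lemma 1.** *Under Assumption 1 there is a constant $C$ such that, for every bounded measurable $f$ of range $r$, every initial state and all $n\ge1$, $x>0$, $\eta\in\mathbb R$, a sequence driven by $P$ satisfies*

$$\log\mathbb E\,e^{\eta(f(0,n]-nPf)}\le C|\eta|r\|f\|+C\eta^2nr^2\|f\|^2,$$

$$\mathbb P\big(|f(0,n]-nPf|\ge nx\big)\le C\exp\Big(-\frac{nx^2}{Cr^2\|f\|^2}\Big).$$

*The same holds for $Q$.*

*Proof.* The mean of $f(0,n]$ is within $O(r\|f\|)$ of $nPf$. Revealing $Z_s$ changes the conditional mean of each of the at most $r$ terms containing time $s$ by at most $2\|f\|$. It changes that of the term starting at $s+j$ by at most $4R\lambda^j\|f\|$. The Doob martingale thus has increments $O(r\|f\|)$, and the Azuma–Hoeffding inequality gives both claims. In the second, the bias is absorbed into $C$, because the bound is trivial when $nx=O(r\|f\|)$. □

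With $\mathbb E_P$ denoting stationary expectation, define

$$\Lambda(f)=\limsup_{n\to\infty}\frac1n\log\mathbb E_Pe^{f(0,n]},\qquad I=\sup_f\{Qf-\Lambda(f)\}.\tag{2}$$

The supremum is over continuous $f$ of any range, and $1/I=0$ if $I=\infty$. In the Markov model, let

$$D_{\rm KL}=\int\mathrm{KL}\big(Q(x,\cdot)\,\|\,P(x,\cdot)\big)\,\pi_Q(dx).$$

**Lemma 2.** *Let Assumption 1 hold.*

*(i) $I>0$.*

*(ii) Under Assumption 2, $I=\lim_r\mathrm{KL}_r/r$, where $\mathrm{KL}_r$ is the KL divergence of the stationary law of $r$ observations under $Q$ from that under $P$.*

*(iii) In the Markov model, $I\ge D_{\rm KL}$ if Assumption 2 holds or $x\mapsto P(x,\cdot)$ is weakly continuous.*

*Proof.* (i) Choose a continuous $f$ with $Qf>Pf$. Lemma 1 gives $\Lambda(\eta f)\le\eta Pf+O(\eta^2)$. Take $\eta>0$ small.

(ii) We use the Donsker–Varadhan formula $\mathrm{KL}(\mu\|\nu)=\sup_h\{\int h\,d\mu-\log\int e^hd\nu\}$, with $h$ bounded and continuous [14, Lemma 6.2.13]. Taking $h=f(0,n]$ gives $I\le\liminf_n\mathrm{KL}_n/n$.

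Conversely, let $h$ be continuous of range $r$ and put $f=h/(r+g)$. Grouping terms by their starting time modulo $r+g$ writes $f(0,n]$ as an average of $r+g$ sums. Each sum has $n/(r+g)+O(1)$ terms $h$, on blocks separated by gaps of length $g$. By convexity and Assumption 2,

$$\Lambda(f)\le\frac{\log(C_0\mathbb E_Pe^h)}{r+g}.$$

Hence $I\ge(\mathrm{KL}_r-\log C_0)/(r+g)$ for every $r$.

(iii) Under Assumption 2, use (ii) and $\mathrm{KL}_r\ge(r-1)D_{\rm KL}$. In the other case, for continuous $h$ the function

$$f(x,y)=h(x,y)-\log\int e^{h(x,z)}P(x,dz)$$

is continuous and has $\Lambda(f)=0$. By Jensen's inequality, $Qf\ge Qh-\log\int e^h\,d(\pi_Q\otimes P)$. The supremum of the right side over $h$ is $D_{\rm KL}$. □

Call a Markov model a *bounded-density pair* if its stationary process laws differ and both kernels have transition densities, bounded above and away from zero, with respect to one nonatomic probability measure. Such a pair satisfies Assumptions 1 and 2. Lemma 1, applied to the log-ratio of the densities, gives Assumption 3 with $D=D_{\rm KL}$. Lemma 2(ii) gives $I=D$.

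## 3. MAIN RESULTS

Throughout, we use the parameters

$$L=\log\psi,\quad \ell=\lceil L^6\rceil,\quad w=\lceil L^{3/4}\rceil,\quad \gamma=L^{-1/8},\quad M=\lfloor(\log L)^{1/5}\rfloor,\quad \delta=e^{-L^{1/3}}.$$

We take $\psi$ large enough that $L\ge3$ and $3\ell\le\psi$. Note that $\delta$ is eventually smaller than any negative power of $L$.

**Theorem 1.** *Fix a bounded-density pair, $N\ge2$ and $\alpha\in(0,1)$. Let $V_{\mathcal C}$ be the infimum of $\mathrm{CADD}_\ell$ over all tests that are $\alpha$-valid on $\mathcal C$, including tests that know $P$ and $Q$. Then*

$$V_{\mathcal E}=\begin{cases}\Theta(\psi),&\alpha N<1,\\[2pt] (1+o(1))\max\{1,\,3-\alpha N\}\,\dfrac{\log\psi}{D},&\alpha N\ge1,\end{cases}\tag{3}$$

*and (3) is attained by tests that do not depend on $P$ or $Q$. The same formula holds for $V_{\mathcal M}$ when $\alpha N\le1$ or $\alpha N\ge2$. When $1<\alpha N<2$, every limit point of $DV_{\mathcal M}/\log\psi$ lies in $[\,1+(2-\alpha N)/N,\ 3-\alpha N\,]$.*

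Theorem 1 follows from Theorems 2–4 below, together with the test $T\equiv\psi+1$ when $\alpha N<1$.

### 3.1. Two Races Attain Lai's Bound

Give each sequence $i$ a stopping time $c_i$, called its *clock*, in such a way that permuting the sequences permutes the clocks. Define the stopping time

$$\mathrm{race}(c)=\begin{cases}c_0,&\text{if }c_0<\min_{i\ge1}c_i,\\ \infty,&\text{otherwise.}\end{cases}$$

The events $\{c_i<\min_{j\ne i}c_j\}$ are disjoint, and they are equally likely under exchangeability. Therefore

$$\mathbb P(\mathrm{race}(c)<\infty)\le1/N\quad\text{for all }\mathbb P\in\mathcal E.\tag{4}$$

Once a reference wins, the race can never raise an alarm. We therefore run a fast race, which usually detects the change, and a slow race, which a reference almost never wins.

Fix functions $f_1,f_2,\dots$, each continuous and of finite range, that include a dense subset of $C(\mathcal X^r)$ for every $r$. Let $\mathcal G$ consist of those $f_j$, $j\le M$, whose range and norm are at most $M$.

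For $i\neq j$, the **fast clock** $\rho_{ij}$ is the first $t$ at which, for some $f\in\mathcal G$ and $1\le n\le\min\{\ell,t-w\}$, both of the following hold:

$$f^i(t-w-n,\,t-w]>f^j(a,a+n]\quad\text{for all }w\le a\le t-w-n,\tag{5}$$

$$f^i(t-w,t]-f^j(t-w,t]>\gamma w.\tag{6}$$

Condition (5), which may be vacuous, asks for a record against the past of sequence $j$. Without a change, a record at time $t$ has probability about $1/t$, up to logarithmic factors. The short confirmation (6) removes these few chance records. No mixing rate has to be estimated.

The **slow clock** $\sigma_{ij}$ is the first $t\ge2\ell$ at which

$$|f^i(t-\ell,t]-f^j(0,\ell]|>\gamma\ell\quad\text{for some }f\in\mathcal G .$$

Put $\rho_i=\max_{j\ne i}\rho_{ij}$ and $\sigma_i=\max_{j\ne i}\sigma_{ij}$, and let

$$S_1=\min\{\mathrm{race}(\rho),\ \mathrm{race}(\sigma)\}.$$

Constraint (1) concerns only times up to $\psi$. To handle later changes, divide time into epochs of length $\psi$. The *continuation* of a rule $S$ uses $S$ in the first epoch. In each later epoch it runs $U=\min\{\rho_{01},\sigma_{01}\}$ afresh on that epoch's samples. Let $T_1$ be the continuation of $S_1$. With running sums and running maxima, it needs $O(N^2M\ell)$ arithmetic operations and function evaluations per step.

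**Theorem 2.** *Let $N\ge3$. The test $T_1$ is $(2/N)$-valid on $\mathcal E$. Under Assumption 1,*

$$\mathrm{CADD}(T_1)\le(1/I+o(1))\log\psi .$$

In the proofs, fix $I'\in(0,I)$. For a fixed range, $Qf$ and $\Lambda(f)$ are Lipschitz in $f$. Hence there are a member $f_*$ of $(f_j)$ and $\varepsilon>0$ with

$$Qf_*-\Lambda(f_*)>I'+2\varepsilon.\tag{7}$$

For large $\psi$ we have $f_*\in\mathcal G$. Jensen's inequality gives $\Lambda(f_*)\ge Pf_*$, so $Qf_*>Pf_*$.

**Proposition 1.** *Under Assumption 1, the following hold for all large $\psi$, uniformly over possibly different initial states.*

*(i) If sequences $i$ and $j$ follow $P$, then $\mathbb P(\rho_{ij}\le\psi)\le\delta$.*

*(ii) If sequence $i$ follows $P$ and sequence $j$ follows $P$ up to time $\ell$, then $\mathbb P(\sigma_{ij}\le\psi)\le\psi^{-2}$.*

*(iii) For $\tau\le\psi$ and $j\ge1$,*

$$\mathbb P_\tau\Big(\rho_{0j}>\tau+\frac{\log\tau}{I'}+2w\Big)\le\delta,\qquad\mathbb P_\tau(\sigma_{0j}>\tau+2\ell)\le\psi^{-2}.$$

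*Proof.* (i) Fix $f$, $n$ and $3\ell\le t\le\psi$, and let $K=\lfloor(t-\ell)/(2\ell)\rfloor$. The comparisons in (5) include $a=\ell,3\ell,\dots,(2K-1)\ell$. These $K$ windows are separated from each other and from time zero by at least $\ell$ steps. The window of sequence $i$ also starts after time $\ell$. The joint law of all $K+1$ windows is therefore within $(K+1)R\lambda^\ell$, in total variation, of that of independent stationary windows. So (5) has probability at most

$$\frac1{K+1}+(K+1)R\lambda^\ell\le\frac{3\ell}t+\psi R\lambda^\ell .$$

The last bound is trivial for $t<3\ell$. Given the states up to time $t-w$, Lemma 1 bounds the probability of (6) by $2C\exp(-L^{1/2}/(4CM^4))$. Summing over $f,n,t$ gives

$$M\ell\,\big(3\ell(1+L)+\psi^2R\lambda^\ell\big)\cdot2Ce^{-L^{1/2}/(4CM^4)}\le\delta .$$

(ii) Lemma 1 and a union bound give $2C\psi M\exp(-\ell\gamma^2/(4CM^4))\le\psi^{-2}$.

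(iii) Use $f_*$ with $n=\lceil\log\tau/I'\rceil+w\le\ell$ and $t=\tau-1+n+w$. The monitored window in (5) is entirely post-change. By Lemma 1, its sum exceeds $n(Qf_*-\varepsilon)$ except with probability $e^{-\Omega(w)}$.

From time $w$ onward, the law of sequence $j$ is within $R\lambda^w$ of the stationary law. By (2), (7) and Markov's inequality, a stationary window sum reaches $n(Qf_*-\varepsilon)$ with probability at most $e^{-nI'}$. There are at most $\tau$ comparisons, and $\tau e^{-nI'}\le e^{-wI'}$. Since $Qf_*>Pf_*$ and $\gamma\to0$, condition (6) also fails with probability $e^{-\Omega(w)}$. The total is at most $\delta$.

For $\sigma_{0j}$, apply Lemma 1 to $f_*$ at $t=\max\{2\ell,\tau-1+\ell\}$. The failure probability is $e^{-\Omega(\ell)}\le\psi^{-2}$. □

Write $\bar S=\min\{S,\psi+1\}$.

**Lemma 3.** *Let Assumption 1 hold and let $c\ge1$. Suppose that $\mathbb P_\infty(S\le\psi)=o(1)$ and*

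$$\sup_{a<\tau\le\psi}\mathbb E_\tau(\bar S-\tau)^+\le(c/I'+o(1))L.$$

*Then the continuation $T$ of $S$ has $\mathrm{CADD}_a(T)\le(c/I'+o(1))L$.*

*Proof.* By Proposition 1, uniformly in the initial states, $\mathbb P_\infty(U\le\psi)=o(1)$ and

$$\mathbb E_\tau(\bar U-\tau)^+\le\frac{\log\tau}{I'}+2w+2\ell\delta+\psi^{-1}\qquad(\tau\le\psi).\tag{8}$$

Condition on the history, including hidden states, at the start of the epoch containing $\tau$, and suppose no alarm has occurred. Then $T\ge\tau$ has probability $1-o(1)$. By the hypothesis or (8), this epoch contributes at most $(c/I'+o(1))L$ to the conditional delay.

Every later epoch is entirely post-change. By (8) with $\tau=1$, the expected time spent in it is $O(w)$, and it ends without an alarm with probability at most $1/2$. These epochs contribute $O(w)=o(L)$ in total. □

*Proof of Theorem 2.* Validity follows from (4), applied twice. Since $N\ge3$, each reference $i$ has another reference $j$, and $\rho_i\ge\rho_{ij}$, $\sigma_i\ge\sigma_{ij}$.

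Let $\tau\le\psi$. By Proposition 1, outside an event of probability $2N\delta$, every reference has $\rho_i>\psi$, and $\rho_0\le\tau+\log\tau/I'+2w$. In that case $\bar S_1\le\rho_0$. Similarly, the slow race gives $\bar S_1\le\tau+2\ell$ outside an event of probability $2N\psi^{-2}$. Hence

$$\mathbb E_\tau(\bar S_1-\tau)^+\le\frac{\log\tau}{I'}+2w+4N\ell\delta+\frac{2N}\psi\le\frac L{I'}+o(L).$$

Also $\mathbb P_\infty(S_1\le\psi)\le\delta+\psi^{-2}$. Apply Lemma 3 and let $I'\uparrow I$. □

### 3.2. Between the Two Thresholds

At $\alpha=1/N$, the budget allows a single race. Losing it can cost a delay of order $\psi$, so each reference clock should ring with probability about $\psi^{-2}$ per step. This doubles the threshold. Events so rare cannot be calibrated by records, so we use a window-limited CuSum statistic with an estimate of $\Lambda$.

Let $m=M^4$. For $f\in\mathcal G$, define

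$$\hat a^i_f=\frac1\ell\sum_{s=0}^{\ell-m}e^{f^i(s,s+m]},\qquad\hat\Lambda^i_f=\frac1m\log\hat a^i_f+\frac1M .$$

Let $\kappa_i(h)$ be the first $t$ at which

$$f^i(t-n,t]-n\hat\Lambda^i_f\ge h\quad\text{for some }f\in\mathcal G,\ 1\le n\le\min\{\ell,t-\ell\}.$$

Put $h_b=bL+\sqrt L$ for $b=1,2$, and toss one coin with heads probability $\theta=\alpha N-1$. On tails, let $S_2=\mathrm{race}(\kappa(h_2))$. On heads, let $S_2=\min_{b}\mathrm{race}(\kappa(h_b))$. Let $T_2$ be the continuation of $S_2$.

**Theorem 3.** *Let $N\ge2$ and $1\le\alpha N\le2$. The test $T_2$ is $\alpha$-valid on $\mathcal E$. Under Assumptions 1 and 2,*

$$\mathrm{CADD}_\ell(T_2)\le\Big(\frac{3-\alpha N}{I}+o(1)\Big)\log\psi .$$

*Proof.* By (4), the false alarm probability is at most $(1+\theta)/N=\alpha$.

*Training.* Let $a_f=\mathbb E_Pe^{f(0,m]}$. Since $mM\le\log L$, the variable $e^{f(0,m]}$ lies in $[1/L,L]$. Apply Lemma 1 to this function of range $m$, with $x=1/(2L)$. For a sequence following $P$ up to time $\ell$, with probability at least $1-\psi^{-3}$,

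$$a_f/2\le\hat a_f\le2a_f\quad\text{for all }f\in\mathcal G.\tag{9}$$

*Clocks without a change.* Divide a window of length $n$ into $q=\lfloor n/(m+g)\rfloor$ pieces and a remainder. Each piece is a gap of length $g$ followed by a block of length $m$. By Assumption 2, the exponential of each block sum has conditional mean at most $C_0a_f$, given the states before its piece. At most $q(g+M)+m+g$ terms of the window sum are not contained in a block. Moreover, $\log a_f\ge-mM$ and $0\le n/m-q\le1+ng/m^2$. Thus, from any initial state and for large $\psi$,

$$
\begin{aligned}
\log\mathbb Ee^{f(0,n]}&\le q\log(C_0a_f)+M\big(q(g+M)+m+g\big)\\
&\le\frac nm\big(\log a_f+\log C_0+2Mg+M^2\big)+3mM\\
&\le n\Big(\frac1m\log\frac{a_f}2+\frac1M\Big)+3\log L .
\end{aligned}
$$

On (9), the last bracket is at most $\hat\Lambda_f$. The windows used by $\kappa$ start after time $\ell$, so we may condition on the training period. Markov's inequality and a union bound give, for an unchanged sequence,

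$$\mathbb P(\kappa(h_b)\le\psi)\le\psi M\ell L^3e^{-h_b}+\psi^{-3}\le\delta\psi^{1-b}.\tag{10}$$

*Clocks after a change.* Let $\ell<\tau\le\psi$. On (9), $\hat\Lambda^0_{f_*}\le\Lambda(f_*)+\varepsilon$ for large $\psi$. By (7) and Lemma 1, the statistic on $(\tau-1,\tau-1+n]$ is at least $nI'$, except with probability $e^{-\Omega(n)}+\psi^{-3}$. Taking $n=\lceil h_b/I'\rceil$ and then $n=\ell$ gives

$$\mathbb P_\tau\big(\kappa_0(h_b)>\tau+h_b/I'\big)\le\delta,\qquad\mathbb P_\tau\big(\kappa_0(h_2)>\tau+\ell\big)\le\psi^{-2}.$$

Set $b=1$ on heads and $b=2$ on tails. Combining these bounds with (10), the mean of $(\bar S_2-\tau)^+$ given the coin is at most

$$\frac{h_b}{I'}+N\delta\ell+\psi\Big(\frac{N\delta}\psi+\psi^{-2}\Big)=\frac{bL}{I'}+o(L).$$

The mean of $b$ is $2-\theta=3-\alpha N$. By (10), $\mathbb P_\infty(S_2\le\psi)=o(1)$. Apply Lemma 3 and let $I'\uparrow I$. □

### 3.3. Lower Bounds

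We first show that, on a continuous space, knowing only that the sequences are uniformly ergodic Markov chains gives no protection against the independent laws used below.

**Lemma 4.** *Consider a Markov model in which every $P(x,\cdot)$ is nonatomic. Let $\mu$ be a law on $\mathcal X^\psi$ that is absolutely continuous with respect to the no-change law of one sequence. If $T$ is $\alpha$-valid on $\mathcal M$, then $\mu^{\otimes N}(T\le\psi)\le\alpha$.*

*Proof.* Fix $x_*\in\mathcal X$ and draw $K$ independent paths from $\mu$. Almost surely, their $K\psi$ points are distinct and differ from $x_*$. Define a chain that starts at the beginning of a uniformly chosen path and follows it. From the end of a path, or from any point off the paths, it moves with equal probabilities to $x_*$ or to the beginning of a uniformly chosen path.

From every state, this chain is at $x_*$ after $\psi+1$ steps with probability at least $2^{-\psi-1}$. It is therefore uniformly ergodic, and $N$ independent copies satisfy (1). The copies choose distinct paths with probability at least $1-N^2/K$. On that event, their law averaged over the draw is $\mu^{\otimes N}$. Hence $\alpha\ge(1-N^2/K)\,\mu^{\otimes N}(T\le\psi)$. Let $K\to\infty$. □

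**Theorem 4.** *Let Assumption 3 hold, $N\ge2$ and $\alpha\in(0,1)$. Let $T=T_\psi$ be $\alpha$-valid on $\mathcal I$, and put $c=\liminf_\psi D\cdot\mathrm{CADD}_\ell(T)/\log\psi$.*

*(a) If $\alpha N<1$, then $\mathrm{CADD}_\ell(T)=\Omega(\psi)$.*

*(b) If $\alpha N=1$, then $c\ge2$.*

*(c) In all cases, $c\ge\max\{1,\ 1+(2-\alpha N)/N\}$.*

*(d) If $T$ is $\alpha$-valid on $\mathcal E$, then $c\ge3-\alpha N$.*

*For a Markov model with every $P(x,\cdot)$ nonatomic, (a)–(c) require only validity on $\mathcal M$.*

The idea is that a fast test must react to a short burst of post-change behavior. A burst shorter than $2L/D$ in a reference is too likely to occur by chance for the test to ignore sequence $0$ afterwards. So the test must also react to a later, lasting change. We give the burst and the lasting change to different sequences.

*Proof.* Write $\Delta=\mathrm{CADD}_\ell(T)$. Since $\mathbb P_\infty\in\mathcal I$, we have $\mathbb P_\infty(T\ge u)\ge1-\alpha$ for $u\le\psi$.

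Under the no-change law, $\Gamma_{u,n}$ has conditional mean one given the first $u-1$ samples. Products of such factors over disjoint time intervals are therefore probability densities for one sequence. Fix $s\in(1,2)$ and let $n=\lfloor sL/D\rfloor$. A sequence *bursts at $u$* if its density on $[1,\psi]$ contains the factor $\Gamma_{u,n}$. It *switches at $v$* if its density contains $\Gamma_{v,\psi-v+1}$. Its law after time $\psi$ is irrelevant.

Fix an integer $B>N^2$, and put $K=\lfloor\psi/(4Bn)\rfloor$ and $G=\lfloor\psi/(8B)\rfloor$. Divide the times $\lceil\psi/4\rceil+jn$, $0\le j<BK$, into consecutive groups $\mathcal U_1,\dots,\mathcal U_B$ of size $K$. These are the possible burst times. The possible switch times are $v_b=\lceil\psi/2\rceil+bG$ for $1\le b\le2B$. For large $\psi$, all these times exceed $\ell$, all bursts end before $v_1$, and $v_{2B}+G\le\psi$. By Markov's inequality,

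$$\mathbb P_{v_b}(T\ge v_b+G)\le\Delta/G.\tag{11}$$

For (a), let each sequence independently switch at a uniformly chosen one of $v_1,\dots,v_B$, with no bursts. Sequence $0$ is strictly first with probability at least $(1-N^2/B)/N$. If $\Delta<G$, then (11) gives

$$\alpha N\ge(1-N^2/B)(1-\Delta/G).$$

Choosing $B$ with $1-N^2/B>\alpha N$ proves (a).

For the other parts, assume $c<\infty$ and pass to a subsequence on which $D\Delta/L\to c$.

*Step 1: a burst in sequence $0$ causes alarms.* Fix a small $\varepsilon>0$ and let $n_1=\lfloor(1-\varepsilon)L/D\rfloor$. By Assumption 3, $\Gamma_{u,n_1}\le\psi^{1-\varepsilon^2}$ with $\mathbb P_u$-probability $1-o(1)$, uniformly in $u$. Hence

$$\mathbb P_u(u\le T<u+n_1)\le o(1)+\psi^{1-\varepsilon^2}\,\mathbb P_\infty(u\le T<u+n_1).$$

The events on the right are disjoint for $u\in\mathcal U_b$. So the average of the left side over $\mathcal U_b$ is at most $o(1)+\psi^{1-\varepsilon^2}/K=o(1)$. On the other hand,

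$$\Delta\ge n_1\Big(1-\frac{\mathbb P_u(u\le T<u+n_1)}{1-\alpha}\Big)+(n-n_1)\,\mathbb P_u(T\ge u+n).$$

Average over $\mathcal U_b$, divide by $L/D$, and let $\psi\to\infty$ and then $\varepsilon\to0$. This gives $c\ge1$ and, for each $b$,

$$\liminf_\psi\frac1K\sum_{u\in\mathcal U_b}\mathbb P_u(T<u+n)\ge\beta:=\frac{(s-c)^+}{s-1}.\tag{12}$$

*Step 2: earlier bursts cannot suppress an alarm.* A burst at a uniform time in $\mathcal U_b$ has density $W_b=K^{-1}\sum_{u\in\mathcal U_b}\Gamma_{u,n}$. Under this law, for every $\varepsilon>0$,

$$W_b\le\psi^{s-1+\varepsilon}\quad\text{with probability }1-o(1).\tag{13}$$

To see this, condition on the burst time $u$. Assumption 3 gives $\Gamma_{u,n}\le\psi^{s+\varepsilon/2}$ with probability $1-o(1)$, and $K$ has order $\psi/L$. Every other term has mean $\mathbb E_\infty[\Gamma_{u,n}\Gamma_{u',n}]=1$. These terms therefore contribute at most $L$ to $W_b$, with probability at least $1-1/L$.

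Now suppose that at most $j$ sequences burst, independently, each at a uniform time in a given group. Suppose also that sequence $0$ switches at $v=v_b$ and no other sequence switches before $v+G$. On $\mathcal F_{v+G-1}$, the density of this law with respect to $\mathbb P_v$ is a product of at most $j$ factors of the form in (13). If $s<1+1/j$ and $\varepsilon$ is small, then (11) and (13) give

$$\mathbb P(T>\psi)\le\mathbb P(T\ge v+G)\le o(1)+\psi^{j(s-1+\varepsilon)}\frac\Delta G=o(1).\tag{14}$$

*Step 3: an exchangeable law.* Choose an ordered pair of distinct sequences uniformly. The first bursts at a uniform time in $\mathcal U_1$, and the second switches at $v_1$. Sequence $0$ takes each role with probability $1/N$. By (12), and (14) with $j=1$, validity on $\mathcal E$ gives $\alpha N\ge1+\beta$. Therefore

$$c\ge1+(s-1)(2-\alpha N).\tag{15}$$

Letting $s\uparrow2$ proves (d).

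*Step 4: independent sequences.* Each sequence independently draws a uniform index $b\in\{1,\dots,B\}$. With probability $p$, it bursts at a uniform time in $\mathcal U_b$ and switches at $v_{2B+1-b}$. Otherwise it has no burst and switches at $v_b$. This law is in $\mathcal I$. Let $J\sim\mathrm{Bin}(N,p)$ be the number of bursts.

With probability at least $1-N^2/B$, the indices are distinct. The first sequence to burst is then the last to switch. So, when the indices are distinct, the following events are disjoint:

- $J\ge1$ and sequence $0$ bursts first;
- $J\le j$ and sequence $0$ switches first.

By symmetry, their probabilities are at least $(\mathbb P(J\ge1)-N^2/B)/N$ and $(\mathbb P(J\le j)-N^2/B)/N$. Condition on the indices and on which sequences burst. Apply (12) on the first event and (14) on the second. Letting $\psi\to\infty$ and then $B\to\infty$ gives

$$\alpha N\ge\beta\,\mathbb P(J\ge1)+\mathbb P(J\le j)\qquad\text{whenever }s<1+1/j.\tag{16}$$

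If $\alpha N=1$, take $j=1$. Then $\beta\le\mathbb P(J\ge2)/\mathbb P(J\ge1)$, which tends to zero as $p\to0$. So $c\ge s$ for every $s<2$, which proves (b).

For (c), take $p=1$ and $j=N$. Then (16) gives (15) for every $s<1+1/N$. Let $s\uparrow1+1/N$ and recall that $c\ge1$.

Finally, Lemma 4 applies to every law used for (a)–(c), which proves the last assertion. □

### 3.4. One Reference and the ARL Constraint

Let $N=2$, as in [5]. Use epochs of length $H$, and compute all parameters from $H$ in place of $\psi$. Take $H$ to be the least integer with $H\ge\psi$ and $H\ge2\ell L\psi$, so that $\log H\sim\log\psi$.

In the first epoch, use $U$ with probability $1-1/\ell$. With probability $1/\ell$, use the following *cautious branch*. Give sequence $i$ the label

$$\big(\lfloor Mf^i(\ell,2\ell]/\ell\rfloor\big)_{f\in\mathcal G}.$$

If the two labels differ, stop at time $2\ell$. Otherwise use $\mathrm{race}(\sigma)$. Call this rule $S_3$, and let $T_3$ be its continuation.

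**Theorem 5.**

*(a) The test $T_3$ has $\mathbb ET_3\ge\psi$ under every law in $\mathcal I$. Under Assumption 1, $\mathrm{CADD}(T_3)\le(1/I+o(1))\log\psi$.*

*(b) (Lai's bound.) Under Assumption 3, $\mathbb E_\infty T\ge\psi$ implies $\mathrm{CADD}(T)\ge(1/D-o(1))\log\psi$.*

*(c) Under Assumption 3 and for any $N\ge2$, a test with $\mathbb ET\ge\psi$ throughout $\mathcal I$ satisfies*

$$\mathrm{WADD}(T)\ge\frac\psi{4eN}-\frac12 .$$

*The same bound, with $(1-\alpha)\psi$ in place of $\psi$, holds for tests that are $\alpha$-valid on $\mathcal I$. In the setting of Lemma 4, $\alpha$-validity on $\mathcal M$ suffices.*

*Proof.* (a) There are at most $(2M^2+1)^M\le L$ labels. By the Cauchy–Schwarz inequality, two independent copies have equal labels with probability at least $1/L$. This event is symmetric in the two sequences. Given it, sequence $0$ wins the race with probability at most $1/2$. Hence $\mathbb P(T_3>H)\ge1/(2\ell L)$, and $\mathbb ET_3\ge\psi$.

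Now consider the cautious branch under $\mathbb P_\tau$. If $\tau\le\ell$, Lemma 1 applied to $f_*$ shows that the labels differ with probability at least $1-H^{-2}$. If $\ell<\tau\le H$, Proposition 1 gives $\sigma_{10}>H$ and $\sigma_{01}\le\tau+2\ell$ with probability at least $1-2H^{-2}$. In both cases, the mean of $(\bar S_3-\tau)^+$ on this branch is at most $2\ell+o(1)$. The branch has probability $1/\ell$, so it adds $O(1)$ to (8). Also $\mathbb P_\infty(S_3\le H)\le1/\ell+o(1)$. Apply Lemma 3 and let $I'\uparrow I$.

(b) We recall the argument of [3]. Let $n=\lfloor(1-\varepsilon)\log\psi/D\rfloor$. Some $u$ has $\mathbb P_\infty(T\ge u)>0$ and $\mathbb P_\infty(T<u+n\mid T\ge u)\le n/\psi$. Otherwise we would have $\mathbb E_\infty T<n\sum_{j\ge0}(1-n/\psi)^j=\psi$. For this $u$, Assumption 3 gives

$$\mathbb P_u(T<u+n\mid T\ge u)\le o(1)+\psi^{1-\varepsilon^2}n/\psi=o(1).$$

Thus $\mathrm{CADD}(T)\ge(1-o(1))n$. Let $\varepsilon\to0$.

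(c) Suppose $d=\mathrm{WADD}(T)$ is finite, and divide time into blocks of length $n=\lfloor2d\rfloor+1$. Independently for each sequence and each block, include the factor $\Gamma_{u,n}$ in its density with probability $1/N$, where $u$ is the start of the block. This defines a law in $\mathcal I$ that is absolutely continuous with respect to $\mathbb P_\infty$ on every finite horizon.

In each block, sequence $0$ alone receives the factor with probability $N^{-1}(1-1/N)^{N-1}\ge1/(eN)$. The block then has the same conditional law given $\mathcal F_{u-1}$ as under $\mathbb P_u$. By Markov's inequality, the test stops by the end of the block with conditional probability at least $1-d/n>1/2$. Hence

$$\mathbb ET\le2eN(2d+1).$$

The ARL constraint gives $\mathbb ET\ge\psi$, and $\alpha$-validity gives $\mathbb ET\ge(1-\alpha)\psi$. For $\mathcal M$, use Lemma 4. □

For a bounded-density pair with one reference and the ARL constraint on $\mathcal I$, the optimal Pollak delay is therefore $(1+o(1))\log\psi/D$. The optimal Lorden delay is $\Theta(\psi)$.

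The ARL guarantee in (a) rests on an event of small probability. This is a known weakness of the ARL [15, 16], and it is the reason we take (1) as the main constraint. By Theorem 4(a), one reference cannot give both sublinear delay and a fixed false alarm level below $1/2$.

## 4. NUMERICAL EXAMPLE

The table evaluates Theorem 1 at $\alpha=0.05$; it is not a simulation. Finite entries are asymptotic ratios of the optimal delay to $\log\psi/D$.

| References $N-1$ | Valid on $\mathcal E$ | Valid on $\mathcal M$ |
|---|---|---|
| at most 18 | delay $\Theta(\psi)$ | delay $\Theta(\psi)$ |
| 19 | $2$ | $2$ |
| 29 | $3/2$ | between $61/60$ and $3/2$ |
| at least 39 | $1$ | $1$ |

The window lengths in Section 3 were chosen to keep the proofs short, and they are too large for moderate $\psi$. The delay bounds are asymptotic for each fixed pair of kernels. The false alarm guarantees of Theorems 2 and 3 use only (4), so they remain true for any other choice of windows, thresholds and functions.

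## 5. CONCLUSION

Under Pollak's criterion, concurrent reference sequences can replace a known mixing bound. For bounded-density pairs, a total of $1/\alpha$ sequences is necessary and sufficient for logarithmic delay after a polylogarithmic initial period. A total of $2/\alpha$ is necessary and sufficient for Lai's constant. Under Lorden's criterion, no fixed number of sequences gives sublinear delay. The exact constant for $1<\alpha N<2$ is determined here for exchangeable sequences. For independent sequences we have shown that it exceeds one, but its value remains open.
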